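# THE COST OF PAIRED OUTLIERS AND A TWO-LEVEL BULK: HESSIAN SPECTRA BEYOND SCALAR INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loss Hessian of a two-layer linear network with scalar input has a bulk made of two opposite values, and two outliers that sum to the trace. It has been hypothesized that with $D$ inputs, two outliers sum to $1/D$ of the trace. We study how far these features extend under the squared loss.

For whitened inputs of any dimension, we construct weight-tied two-layer linear networks whose Hessian always has a two-level bulk and $D$ such pairs, all in closed form. Among linear networks with at least two layers and any tying within layers, they are essentially the only ones whose largest eigenvalue is always so paired. This fixes the least number of parameters exactly, at order $2^{D/2}$.

For the bulk, we prove lower bounds for every twice differentiable architecture with $P$ parameters. An exact two-level bulk with sufficiently few outliers, whose level depends on $D$ label directions, requires $P\ge2^{D/2-1}$. Under Gaussian labels, two levels of relative width $\varepsilon$ require $\log(2P)=\Omega(\min\{\varepsilon^{-2},D_{\rm eff}\})$, where $D_{\rm eff}$ measures how much the positive eigenspace varies with the labels. Both bounds are tight up to constant factors.

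## 1 INTRODUCTION

**Motivation.** *Cracking the Hessian* (2026), which we call CTH, derives the full Hessian spectrum of two-layer linear and ReLU networks with scalar input, and of a self-attention layer with embedding dimension one. Two features stand out. All but a few eigenvalues equal $\pm\rho$ for one number $\rho$, or one per ReLU cell. In the linear network, the sharpness (the largest eigenvalue) and a second outlier sum to the trace.

CTH reaches larger input size $D$ through block-diagonal weights or orthogonality assumptions. It hypothesizes that two outliers sum to $\operatorname{tr}(H)/D$, and asks which other families have closed-form spectra.

**Challenges in Proving Lower Bounds.** A counterexample among fully connected networks would leave other parametrizations open, so a lower bound must cover all of them. An approximate version must also tolerate outliers of any size and a bulk level that moves with the labels.

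**Contributions.** We use the squared loss throughout, and whitened inputs in (1) and (2).

**(1).** For every $D$, we construct weight-tied linear networks with both features and solve their Hessian at all weights and labels (Section 3.1).

**(2).** We classify the linear networks, with tying within layers, whose sharpness is always paired. None has three or more layers, and the smallest two-layer one has $\Theta(2^{D/2})$ parameters. If the pair may omit the sharpness and $4\mid D$, then $D+4$ parameters suffice (Section 3.2).

**(3).** For any twice differentiable architecture, we show that an exact two-level bulk with sufficiently few outliers responds to at most $2\log_2(2P)$ label directions (Section 3.3).

**(4).** For the same class and Gaussian labels, we find the optimal trade-off, up to constants, between $\log P$, the width of the two levels, and label sensitivity (Section 4.2).

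## 2 RELATED WORK

**Exact Spectra and Their Limitations.** The scalar-input formulas go back to Singh & Hofmann (2024). For deep linear networks, Kamber & Parhi (2025) compute the sharpness at minima. Singh et al. (2026) compute Gauss–Newton spectra for whitened inputs, assuming balanced weights in the deep case. These results omit the residual term, which creates the bulk studied here. Arjevani (2026) studies Hessian spectra through symmetry. We know of no earlier lower bound on the size of a network with CTH's spectral structure.

**Algebraic Tools.** Our construction uses the matrices of Radon (1922) and Hurwitz (1923). The associated quadratic maps appear in isoparametric geometry (Ferus et al., 1981) and as harmonic morphisms. The normal form in Step 3 of Appendix A.2 is due to Ou & Wood (1996). Theorem 4.1 is an application of Adams et al. (1965).

**Almost Anticommuting Matrices.** Chao et al. (2017) show that $N$ qubits with pairwise overlap $O(1/N)$ need dimension $2^N$, and they raise the analogy with random access codes. Related bounds are due to Ostrev & Vidick (2016), Regev & Vidick (2019), and Pellegrino & Raposo (2026). Hrubeš (2014) treats exactly anticommuting matrices of deficient rank.

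Our rate requires tolerating errors of order $N^{-1/2}$. To do so, we combine the idea of superdense coding with the quantum union bound (Gao, 2015; O'Donnell & Venkateswaran, 2022) and the bound of Nayak (1999).

## 3 CLOSED FORMS AND THEIR COST

**Setup.** A model $f_\theta$ has parameters $\theta\in\mathbb R^P$ and loss $\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$. Its Hessian $H$ is an affine function of the label vector $y$. We count eigenvalues with multiplicity.

A *linear network with $L$ layers* is $f_\theta(x)=\langle\beta(\theta),x\rangle$, where $\theta=(\theta_1,\dots,\theta_L)$ and $\beta$ is a nonzero map into $\mathbb R^D$ that is linear in each $\theta_l$. This covers fully connected, convolutional and diagonal networks, and any tying within a layer.

For linear networks we assume whitened inputs, $\frac1n\sum_ix_ix_i^\top=I$. Put $\beta^*=\frac1n\sum_iy_ix_i$. The residual-input covariance $r=\beta-\beta^*$ ranges over all of $\mathbb R^D$ as the labels vary. With $J$ the Jacobian of $\beta$,

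$$H=J^\top J+\sum_kr_k\nabla^2\beta_k,\qquad \operatorname{tr}H=\operatorname{tr}J^\top J. \tag{1}$$

### 3.1 HURWITZ NETWORKS

Write $B(u)=\sum_ku_kB_k$. Real $m\times m$ matrices $B_1,\dots,B_D$ form a *Hurwitz–Radon family* if $B(u)^\top B(u)=\|u\|^2I$ for all $u$. By the Hurwitz–Radon theorem, such a family exists exactly when $m_D\mid m$, where

$$m_1,\dots,m_8=1,2,4,4,8,8,8,8,\qquad m_{D+8}=16\,m_D.$$

Thus $m_D\ge D$ and $2^{D/2-1}\le m_D\le2^{(D+1)/2}$.

The *Hurwitz network* of width $m$ has parameters $\theta=(v,w)\in\mathbb R^{2m}$ and computes

$$f_\theta(x)=w^\top Vx,\qquad V=[B_1v,\ \dots,\ B_Dv].$$

It can represent every linear function of $x$.

> **Theorem 3.1.** At all weights and labels, the Hessian of a Hurwitz network has bulk eigenvalues $\pm\|r\|$, each repeated $m-D$ times, and $D$ pairs of outliers
> $$\lambda_j^\pm=\tfrac12\|\theta\|^2\pm\tfrac12\sqrt{\|\theta\|^4+4(\|r\|^2+\mu_j)}.$$
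> For $D\ge2$, we have $\mu_{1,2}=\pm2\|r\|\|\beta\|$ and $\mu_3=\dots=\mu_D=-2\langle r,\beta\rangle$. For $D=1$, we have $\mu_1=2r\beta$. Every pair sums to $\operatorname{tr}(H)/D$, and the sharpness is $\lambda_1^+$.

The case $D=1$ is Theorem 3.1 of CTH at unit input variance. For every $D$ there are at most eight distinct eigenvalues. Appendix A.1 also gives the eigenvectors.

### 3.2 LINEAR NETWORKS OF ANY DEPTH

A linear network has *paired sharpness* if, at all weights and labels, its largest Hessian eigenvalue and another eigenvalue sum to $\operatorname{tr}(H)/D$.

> **Theorem 3.2.** A linear network with $L\ge2$ layers has paired sharpness if and only if $L=2$ and it is a Hurwitz network, up to an overall scale, unused parameters, and orthogonal changes of coordinates within layers. The least number of parameters is exactly $2m_D$.

**Depth and Width.** Fully connected networks with $D\ge2$ are excluded, because the two layers of a Hurwitz network have equal size. With three or more layers, no size is enough. With two layers and $D=64$, the minimum is already $2^{32}$ parameters.

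**Why the Sharpness Must Take Part.** The pair in CTH's scalar theorem contains the sharpness, but its hypothesis for general $D$ does not demand this. The distinction has an exponential effect.

> **Proposition 3.1.** If $4\mid D$, there is a two-layer linear network with $D+4$ parameters in which, at all weights and labels, two Hessian eigenvalues sum to $\operatorname{tr}(H)/D$.

### 3.3 ARBITRARY ARCHITECTURES

Now take any model and any inputs. Fix a point $\theta$ at which the outputs $f_\theta(x_i)$ are twice differentiable. This includes Transformers, and ReLU networks away from their kinks.

> **Theorem 3.3.** Let $q<P/4$. Suppose that for every $y$, all but at most $q$ eigenvalues of $H(y)$ have the same modulus $\rho(y)$. Then $\lim_{t\to\infty}\rho(ty)^2/t^2$ is a quadratic form in $y$. Its rank $D$ satisfies
> $$\min\{D,\,P/q\}\le220\log_2(2P).$$
> If moreover $24D^3q\le P$, then $P\ge2^{D/2-1}$.

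Here $D$ counts the label directions to which the bulk level responds. For a Hurwitz network it is the input size, and $q=2D$. So for large $D$, the smallest Hurwitz network meets the hypotheses and is within a factor of six of the bound.

**Cell-Wise Bulks.** In CTH's ReLU and block-diagonal models, the Hessian splits into label-independent blocks, each with its own level. Suppose there are $K$ such blocks, and block $j$ meets all hypotheses of Theorem 3.3 with its own $P_j,q_j,D_j$. The proof applies to each block, and concavity of the logarithm gives

$$\sum_jD_j\le2K\log_2(2P/K).$$

CTH's block-diagonal model uses one block per input coordinate. Under these hypotheses, no architecture saves more than a logarithmic factor.

## 4 EXTENDING THE BOUNDS TO APPROXIMATE STRUCTURE

### 4.1 APPROXIMATELY PAIRED OUTLIERS

If all $D$ pairs are required, any relative error below 100% still forces exponential size.

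> **Theorem 4.1.** Let $\varepsilon<1$, and consider a linear network with $L\ge2$ layers. Suppose that at every $\theta$, with $r=0$, there are $D$ disjoint pairs of Hessian eigenvalues, each summing to at least $(1-\varepsilon)\operatorname{tr}(H)/D$. Then every layer has at least $m_D$ parameters.

The hypothesis concerns all weights. The theorem therefore does not conflict with the approximate pairing that CTH observes at random initialization.

### 4.2 AN APPROXIMATELY TWO-LEVEL BULK

Return to an arbitrary model at a fixed $\theta$. Let $y$ be Gaussian with any mean and covariance, and let $\rho(y)>0$ be any measurable function. Define the *bulk width* $\varepsilon$ by

$$\varepsilon^2=\mathbb E\,\frac1P\sum_{i=1}^P\min\Big\{\Big(\frac{|\lambda_i(H(y))|}{\rho(y)}-1\Big)^2,\ 1\Big\}.$$

An outlier contributes at most $1/P$, however large it is. For an independent copy $y'$, and with $\operatorname{sgn}0=1$, put

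$$\omega=\frac1P\operatorname{tr}\big(\operatorname{sgn}H(y)\,\operatorname{sgn}H(y')\big),\qquad D_{\rm eff}=\frac1{\mathbb E\,\omega^2}.$$

The overlap $\omega$ compares the positive-curvature subspaces for two draws of the labels. A wide scalar-input linear network with noisy labels has $\omega\approx\pm1$, so $D_{\rm eff}\approx1$.

> **Theorem 4.2.** There is an absolute constant $c>0$ such that every such model satisfies
> $$\varepsilon^2+\frac1{D_{\rm eff}}\ge\frac c{\log_2(2P)}.$$
> If $\rho$ is constant, then also $\varepsilon^2\ge c\,(1-\mathbb E\,\omega)^2/\log_2(2P)$.

**Overparametrization Helps Only Logarithmically.** Once $D_{\rm eff}$ exceeds a constant multiple of $\log P$, the bulk width is at least of order $1/\sqrt{\log P}$. No assumption on depth, activation, data or stage of training is needed. The rate is attained.

> **Proposition 4.1.** For every $k\mid D$, there is a two-layer linear network on $D$ whitened inputs with $P=O(D2^{k/2}+D^{3/2})$ and the following property. At every $\theta$, if the labels are its outputs plus i.i.d. centered Gaussian noise of positive variance, then $\varepsilon^2=O(1/k)$ for a constant $\rho$, and $D_{\rm eff}\ge D/25$.

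For $k\ge\log_2D$, this gives $\varepsilon^2+1/D_{\rm eff}=O(1/\log P)$.

## 5 CONCLUSION AND DISCUSSION

**Summary.** CTH's linear-network spectrum extends to whitened inputs of every dimension. Among linear networks with at least two layers, paired sharpness forces our construction and its exponential size. A label-sensitive two-level bulk with few outliers has a comparable cost in every twice differentiable architecture.

**Limitations and Future Work.** Our bounds concern these two spectral features and do not rule out other closed forms. They do not cover a bulk with a substantial third level at zero. That case includes the matrices $\left(\begin{smallmatrix}0&B(u)^\top\\B(u)&0\end{smallmatrix}\right)$ with rectangular $B(u)$, and hence Hurwitz's general problem on sums of squares. We also do not determine the best constant in Theorem 4.2.

## REPRODUCIBILITY STATEMENT

The paper uses no experiments. Appendix A contains all proofs.

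## REFERENCES

- J. F. Adams, P. Lax, R. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. AMS*, 1965.
- Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
- R. Chao, B. Reichardt, C. Sutherland, T. Vidick. Overlapping qubits. arXiv:1701.01062, 2017.
- *Cracking the Hessian: Closed-Form Hessian Spectra for Fundamental Neural Networks*, 2026.
- D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 1981.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- P. Hrubeš. On families of anticommuting matrices. arXiv:1412.5893, 2014.
- A. Hurwitz. Über die Komposition der quadratischen Formen. *Math. Ann.*, 1923.
- A. Kamber, R. Parhi. Sharpness of minima in deep matrix factorization. arXiv:2509.25783, 2025.
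- A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- R. O'Donnell, R. Venkateswaran. The quantum union bound made easy. *SOSA*, 2022.
- D. Ostrev, T. Vidick. Entanglement of approximate quantum strategies in XOR games. arXiv:1609.01652, 2016.
- Y.-L. Ou, J. C. Wood. On the classification of quadratic harmonic morphisms between Euclidean spaces. *Algebras Groups Geom.*, 1996.
- D. Pellegrino, A. Raposo Jr. Hilbertian Kahane–Salem–Zygmund inequalities: extremizers and quantitative gaps. arXiv:2608.08246, 2026.
- J. Radon. Lineare Scharen orthogonaler Matrizen. *Abh. Math. Sem. Hamburg*, 1922.
- O. Regev, T. Vidick. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480, 2019.
- J. Singh, E. Monzio Compagnoni, A. Orvieto. How the Hessian-spectrum of neural networks depends on data. arXiv:2607.13631, 2026.
- S. P. Singh, T. Hofmann. Closed form of the Hessian spectrum for some neural networks, 2024.

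## A PROOFS

Write $\{X,Y\}=XY+YX$.

### A.1 HURWITZ NETWORKS

*Proof of Theorem 3.1.*

**Stating the Hessian.** Let $A_k=\left(\begin{smallmatrix}0&B_k^\top\\B_k&0\end{smallmatrix}\right)$. Then $\beta_k=\frac12\theta^\top A_k\theta$ and $\{A_k,A_l\}=2\delta_{kl}I$. Put $Q=[A_1\theta,\dots,A_D\theta]$, $F=A(r)$ and $s=\|\theta\|^2$. By (1),

$$H=QQ^\top+F,\qquad Q^\top Q=sI,\qquad F^2=\|r\|^2I,\qquad\operatorname{tr}H=Ds.$$

Anticommutation gives $A_kFA_l+A_lFA_k=2r_kA_l+2r_lA_k-2\delta_{kl}F$. Hence

$$M:=Q^\top FQ=2\big(r\beta^\top+\beta r^\top-\langle r,\beta\rangle I\big),$$

whose eigenvalues are the stated $\mu_j$.

**Solving for the eigenvalues.** Since $F$ is traceless, $\det(\lambda I-F)=(\lambda^2-\|r\|^2)^m$. Also $(\lambda I-F)^{-1}=(\lambda I+F)/(\lambda^2-\|r\|^2)$. The matrix determinant lemma yields

$$\det(\lambda I-H)=(\lambda^2-\|r\|^2)^{m-D}\prod_{j=1}^D(\lambda^2-s\lambda-\|r\|^2-\mu_j).$$

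Finally, $\|\beta\|\le s/2$ gives $|\mu_j|\le s\|r\|$, so $\lambda_j^+\ge\|r\|$. Thus $\lambda_1^+$ is the largest eigenvalue.

**Eigenvectors.** If $Ma=\mu_ja$, then $HQa=sQa+FQa$ and $HFQa=(\|r\|^2+\mu_j)Qa$. So $(\lambda_j^\pm I+F)Qa$, when nonzero, is an eigenvector for $\lambda_j^\pm$. Eigenvectors of $F$ orthogonal to the columns of $Q$ supply the bulk. ∎

### A.2 LINEAR NETWORKS

*Proof of Theorem 3.2.* Replacing $\beta$ by $c\beta$ replaces $H(\theta,r)$ by $c^2H(\theta,r/c)$. Unused parameters only add zero eigenvalues. Sufficiency therefore follows from Theorem 3.1. For necessity, assume paired sharpness.

**Step 1: each layer's Jacobian is isotropic.** At $r=0$ we have $H=J^\top J\succeq0$, so pairing forces $\lambda_{\max}\le\operatorname{tr}(H)/D$. The $D\times D$ matrix $JJ^\top=\sum_lJ_lJ_l^\top$ is then a multiple of $I$. Setting $\theta_l=0$ leaves $J_l$ unchanged and kills the other blocks. So each $J_lJ_l^\top$ is a multiple of $I$ at every $\theta$.

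**Step 2: there are only two layers.** Scale $\beta$ so that the maximum of $\|\beta\|$ over unit vectors $\theta_1,\dots,\theta_L$ is $1$. Let $e=(e_1,\dots,e_L)$ be a maximizer and let $u=\beta(e)$. At $e$, each $J_l$ has operator norm $1$ and $J_le_l=u$. Hence

$$J_lJ_l^\top=I,\qquad J_l^\top u=e_l. \tag{2}$$

Let $F=\nabla^2\langle u,\beta\rangle(e)$, with blocks $F_{l'l}$. Take a unit vector $k\perp u$ and put $u_\alpha=u\cos\alpha+k\sin\alpha$. Replacing $e_l$ by $J_l^\top u_\alpha$ gives another maximizer $e^\alpha$, with $\beta(e^\alpha)=u_\alpha$. By (2) at that point, $J_{l'}(e^\alpha)^\top u_\alpha=e_{l'}$ for $l'\ne l$. The value and the derivative of this identity at $\alpha=0$ give

$$F_{l'l}J_l^\top u=J_{l'}^\top u,\qquad F_{l'l}J_l^\top k=-J_{l'}^\top k. \tag{3}$$

Choose $g\in\mathbb R_{>0}^L$ with $\prod_lg_l=1$. Evaluate $H$ at $\theta_l=e_l/g_l$ and $r=tu$. The blocks $J_l$ and $F_{l'l}$ are multiplied by $g_l$ and $g_lg_{l'}$ respectively, and $\operatorname{tr}(H)/D=s:=\|g\|^2$.

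For each $k$ in an orthonormal basis containing $u$, consider the subspace $\{(z_lJ_l^\top k)_l:z\in\mathbb R^L\}$. By (2) and (3), it is invariant, and $H$ acts on it as

$$gg^\top\pm tC,\qquad C=gg^\top-\operatorname{diag}(g_l^2),$$

with the plus sign exactly for $k=u$. The orthogonal complement of these subspaces lies in $\ker J$. The remaining eigenvalues are therefore exactly linear in $t$.

Put $\kappa=g^\top Cg/s>0$. As $t\downarrow0$, the matrix $gg^\top\pm tC$ has one eigenvalue $s\pm t\kappa+O(t^2)$. Its others are $\pm t\gamma+o(t)$, where $\gamma$ runs over the eigenvalues of $C$ compressed to $g^\perp$. By second-order perturbation theory, the partner of the sharpness must equal

$$s-\lambda_{\max}=-t\kappa-t^2\|Cg-\kappa g\|^2/s^2+O(t^3). \tag{4}$$

Suppose $L\ge3$. At $g=(1,\dots,1)$ we have $\kappa=L-1$ and every $\gamma=-1$. Choose a nearby $g$, with entries not all equal, such that $\kappa>|\gamma|$ for every $\gamma$. Along a sequence $t\downarrow0$, the partner must then be one fixed eigenvalue that is linear in $t$.

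Now (4) forces $Cg=\kappa g$. But $(Cg)_l=g_l(s-g_l^2)$, so all $g_l$ are equal, a contradiction.

**Step 3: the network is a Hurwitz network.** Write $\beta_k=w^\top B_kv$. Step 1 gives matrices $R,R'\succeq0$ with

$$B(u)^\top B(u)=\|u\|^2R,\qquad B(u)B(u)^\top=\|u\|^2R'.$$

It follows that $B(u)R=R'B(u)$. So for each eigenvalue $c^2>0$ of $R$, the matrices $B_k/c$ form a Hurwitz–Radon family between the corresponding eigenspaces of $R$ and $R'$. The kernels of $R$ and $R'$ are unused parameters. Thus the network is a sum of Hurwitz networks on orthogonal parameter blocks, with scales $c_1>c_2>\cdots>0$.

Suppose a second block exists. Take $\theta\ne0$ inside it, and $r=tu$ with $\|u\|=1$. Then $s=\operatorname{tr}(H)/D>0$. The first block contributes the eigenvalues $\pm c_1t$, and all others lie in $[-c_2t,\,c_2t+s]$.

For large $t$ the sharpness is $c_1t$. Its sum with any eigenvalue is either $0$ or at least $(c_1-c_2)t>s$. This contradicts pairing, so there is only one block. ∎

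*Proof of Proposition 3.1.* Let $E_1,\dots,E_4$ be a Hurwitz–Radon family on $\mathbb R^D$. For $v\in\mathbb R^4$, put $z=Cv$ with $C=\operatorname{diag}(1,1,1,\sqrt{D-3})$. Let $f(x)=w^\top E(z)x$ with $w\in\mathbb R^D$.

Up to a constant, the loss is $\frac12\|w\|^2\|z\|^2-w^\top E(z)\beta^*$. Therefore

$$H=\begin{pmatrix}\|w\|^2C^2&Z^\top\\Z&\|z\|^2I_D\end{pmatrix},\qquad Za=2\langle z,Ca\rangle w-E(Ca)\beta^*,$$

and $\operatorname{tr}(H)/D=\|w\|^2+\|z\|^2$.

Choose a unit $a\in\mathbb R^4$ satisfying the three linear conditions $a_4=\langle z,a\rangle=w^\top E(a)\beta^*=0$. Then $Ca=a$ and $Z^\top Za=\|\beta^*\|^2a$. If $\beta^*\neq0$, the vectors $(a,0)$ and $(0,Za)$ span an invariant plane on which $H$ has trace $\|w\|^2+\|z\|^2$. The case $\beta^*=0$ follows by continuity. ∎

*Proof of Theorem 4.1.* We use the theorem of Adams et al. (1965): if every nontrivial real linear combination of $D$ real $m\times m$ matrices is invertible, then $m_D\mid m$.

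The hypothesis implies that $J$ has rank $0$ or $D$ everywhere. Choose any two layers $v,w$, and fix the others so that the bilinear map $\beta_k=w^\top B_kv$ is nonzero. Taking $w=0$ shows that the vectors $B_kv$ are all zero or linearly independent. Taking $v=0$ shows the same for the vectors $B_k^\top w$.

Let $\mathcal V=(\bigcap_k\ker B_k)^\perp$ and $\mathcal W=(\bigcap_k\ker B_k^\top)^\perp$. For $u\neq0$, the map $B(u):\mathcal V\to\mathcal W$ and its transpose are both injective. So $\dim\mathcal V=\dim\mathcal W$ is a positive multiple of $m_D$. ∎

### A.3 DIMENSION BOUNDS

For $P\times P$ matrices, let $\tau=\operatorname{tr}/P$ and $\|M\|_\tau^2=\tau(M^\top M)$. Let $\|M\|_{L^2}^2=\mathbb E\|M\|_\tau^2$. A *reflection* is a self-adjoint isometry. Write $h$ for binary entropy and $N_P$ for the least even integer greater than $4\log_2P$, so that $N_P\le4\log_2(2P)$. Throughout, $b$ is uniform on $\{0,1\}^N$.

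The first lemma is a form of the quantum union bound.

> **Lemma A.1.** For reflections $R_1,\dots,R_N$ of a Euclidean space and any vector $z$,
> $$\mathbb E\|R_N^{b_N}\cdots R_1^{b_1}z-z\|^2\le\sum_i\|R_iz-z\|^2.$$

*Proof.* Let $\Pi_i=(I+R_i)/2$, $z_0=z$ and $z_i=\Pi_iz_{i-1}$. The left side equals $2d$, where $d=\langle z,z-z_N\rangle$. We have

$$d=\sum_i\langle(I-\Pi_i)z,\ z_{i-1}-z_i\rangle,\qquad\sum_i\|z_{i-1}-z_i\|^2=\|z\|^2-\|z_N\|^2\le2d.$$

Cauchy–Schwarz gives $d\le2\sum_i\|(I-\Pi_i)z\|^2$, which is the claim. ∎

> **Lemma A.2.** Let $N$ be even, let $U_1,\dots,U_N$ be reflections of $\mathbb R^P$, and let $\|S\|_\tau=1$. Put $W=U_1^{b_1}\cdots U_N^{b_N}$, $\chi_j=(-1)^{\sum_{i\ne j}b_i}$, and
> $$p=\frac1{4N}\sum_j\mathbb E_b\|U_jWS-\chi_jWSU_j\|_\tau^2.$$
> Then $2\log_2P\ge N(1-h(p))$. In particular, $p>0.11$ when $N=N_P$.

*Proof.* We use Nayak's bound in its average-case form. If $N$ independent uniform bits are encoded in a quantum state of dimension $d$, and some measurement recovers bit $j$ with error probability $p_j$, then $\log_2d\ge\sum_j(1-h(p_j))$. This follows from superadditivity of mutual information for independent bits, with the Holevo and Fano inequalities.

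For even $N$ the map $b\mapsto\chi$ is a bijection, so the $\chi_j$ are independent and uniform. Encode them in the unit vector $WS$ of the $P^2$-dimensional matrix space. Measuring the reflection $M\mapsto U_jMU_j$ returns $-\chi_j$ with probability $\frac14\|U_jWS-\chi_jWSU_j\|_\tau^2$. Concavity of $h$ gives the inequality. The last claim follows from $h(0.11)<1/2$. ∎

> **Lemma A.3.** Let $X$ be a bounded random symmetric $P\times P$ matrix, $X'$ an independent copy, and $S=\mathbb EX^2\ne0$. Suppose
> $$\|X^2-S\|_{L^2}^2\le\Delta\|S\|_\tau^2,\qquad\|\{X,X'\}\|_{L^2}^2\le2\Delta\|S\|_\tau^2.$$
> Then $\Delta\ge1/(600\log_2(2P))$.

*Proof.* Scale so that $\|S\|_\tau=1$. Take $N=N_P$ independent copies $X_i$, and put $U_i=\operatorname{sgn}X_i$ and $Y_i=|X_i|X_i=U_iX_i^2$. Both $U_iS$ and $SU_i$ are within $\sqrt\Delta$ of $Y_i$ in $L^2$.

For $i\ne j$,

$$\|\{U_i,|X_i|X_j\}\|_\tau\le2\|\{X_i,X_j\}\|_\tau,\qquad\|(|X_i|-|X_j|)X_j\|_\tau\le\|X_i^2-X_j^2\|_\tau.$$

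The first inequality holds entrywise in an eigenbasis of $X_i$, because $|\lambda|\,|\operatorname{sgn}\lambda+\operatorname{sgn}\mu|\le2|\lambda+\mu|$. The second holds entrywise with rows in an eigenbasis of $X_i$ and columns in one of $X_j$, because $\big||\lambda|-|\mu|\big|\,|\mu|\le|\lambda^2-\mu^2|$. Since $\|X_i^2-X_j^2\|_{L^2}^2\le2\Delta$, they give $\|\{U_i,Y_j\}\|_{L^2}^2\le32\Delta$.

Apply Lemma A.1 to $z=S$ with $R_iM=U_iMU_i$. Apply it again to $z=Y_j$, negating $R_i$ for $i\neq j$. This gives

$$\|WS-SW\|_{L^2}\le2\sqrt{N\Delta},\qquad\|Y_jW-\chi_jWY_j\|_{L^2}\le\sqrt{32(N-1)\Delta}.$$

Along the chain $U_jWS,\ U_jSW,\ Y_jW,\ \chi_jWY_j,\ \chi_jWSU_j$, the total $L^2$ distance is at most

$$\big(2\sqrt N+2+\sqrt{32(N-1)}\big)\sqrt\Delta\le8\sqrt{N\Delta}.$$

Lemma A.2 now gives $16N_P\Delta>0.11$, which implies the claim. ∎

### A.4 ARBITRARY ARCHITECTURES

*Proof of Theorem 3.3.* Let $F(y)$ be the linear part of $H(y)$. Since $\rho$ is the median eigenvalue modulus, $\rho(ty)/t$ converges to the median modulus $\sigma(y)$ of $F(y)$. By lower semicontinuity of rank, $\operatorname{rank}(F(y)^2-\sigma(y)^2I)\le q$.

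The map $y\mapsto F(y)^2$ obeys the parallelogram law. A multiple of $I$ with rank at most $4q<P$ is zero, so $\sigma^2$ obeys it too. Being continuous, $\sigma^2$ is a quadratic form.

Choose $u_1,\dots,u_D$ orthonormal for this form. Put $F_i=F(u_i)$ and $U_i=\operatorname{sgn}F_i$. Then $F_i-U_i$ has rank at most $q$, and

$$\{F_i,F_j\}=\tfrac12\big(F(u_i+u_j)^2-F(u_i-u_j)^2\big)$$

has rank at most $2q$ for $i\ne j$. So $\{U_i,U_j\}$ has rank at most $6q$, and $\|\{U_i,U_j\}\|_\tau^2\le24q/P$.

Let $N\le D$ be even. Apply Lemma A.1 to $z=U_j$, with $R_jM=U_jMU_j$ and $R_iM=-U_iMU_i$ for $i\neq j$. It shows that $p\le6Nq/P$ in Lemma A.2 with $S=I$. Hence either $D<N_P$ or $6N_Pq/P>0.11$, which proves the first bound.

For the second bound we may assume $D\ge2$. Take $N=2\lfloor D/2\rfloor$. Then $p\le1/(4D^2)$, so $h(p)\le2\sqrt p\le1/D$. Thus $2\log_2P\ge N-1\ge D-2$. ∎

*Proof of Theorem 4.2.* All implied constants are absolute.

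**Discounting outliers.** For symmetric $M$, let $\nu(M)^2=\frac1P\sum_i\min\{\lambda_i(M)^2,1\}$. By the Eckart–Young theorem,

$$\nu(M)^2=\min_{M=R+E}\big(\operatorname{rank}(R)/P+\|E\|_\tau^2\big).$$

Adding decompositions shows that $\nu$ is subadditive. Also,

$$\nu(aM)\le\max\{1,|a|\}\,\nu(M),\qquad\|M\|_\tau\le\max\{1,\|M\|_{\rm op}\}\,\nu(M).$$

With $\varphi=\nu(H/\rho-\operatorname{sgn}H)$, we have $\varepsilon^2=\mathbb E\varphi^2$.

**Resampling the labels.** Let $y^{(1)},\dots,y^{(4)}$ be independent copies of $y$, with corresponding $H_i,\rho_i,\varphi_i$ and $U_i=\operatorname{sgn}H_i$. For $i\le3$, define

$$\tilde y^{(i)}=\tfrac23\big(y^{(1)}+y^{(2)}+y^{(3)}\big)-y^{(i)}.$$

This transformation is orthogonal and has row sums $1$. So the $\tilde y^{(i)}$ are again independent copies of $y$. We mark their quantities with tildes. Since $H$ is affine,

$$\tilde H_3=(2H_1+2H_2-H_3)/3. \tag{5}$$

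**A constant level.** Let $V=(2U_1+2U_2-U_3)/3$. By (5), $\nu(V-\tilde U_3)\le\varphi_1+\varphi_2+\varphi_3+\tilde\varphi_3$. Both matrices have bounded operator norm, so $\|V^2-I\|_{L^2}=O(\varepsilon)$. With $K_{ij}=\{U_i,U_j\}$,

$$9(V^2-I)=4K_{12}-2K_{13}-2K_{23}.$$

Exchanging the indices $2$ and $3$ and subtracting gives $\|K_{12}-K_{13}\|_{L^2}=O(\varepsilon)$. The same holds for any three distinct indices.

Put $X=U_1-U_2$, $X'=U_3-U_4$ and $S=\mathbb EX^2$. Then

$$X^2-X'^2=K_{34}-K_{12},\qquad\{X,X'\}=(K_{13}-K_{14})-(K_{23}-K_{24}).$$

Both are $O(\varepsilon)$ in $L^2$, and by Jensen's inequality so is $X^2-S$. Moreover, $\|S\|_\tau\ge\tau(S)=2(1-\mathbb E\omega)$. Lemma A.3 proves the second claim, which is trivial if $S=0$.

**A variable level is nearly constant.** Let $\eta^2=\varepsilon^2+\mathbb E\omega^2$ and

$$\xi=\sum_{i\le3}(\varphi_i+\tilde\varphi_i)+\sum_{i<j\le3}|\tau(U_iU_j)|,$$

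so that $\|\xi\|_{L^2}=O(\eta)$. Write $d(a,a')=|a^2-a'^2|/(a^2+a'^2)\le1$. We claim that, pointwise,

$$d(\tilde\rho_1,\tilde\rho_2)\le\tfrac35\,d(\rho_1,\rho_2)+O(\xi). \tag{6}$$

We may assume that $\xi$ is below a small constant. Rescale all matrices and levels so that $\rho_1^2+\rho_2^2+\rho_3^2=1$. Then $V=(2\rho_1U_1+2\rho_2U_2-\rho_3U_3)/3$ has operator norm at most $1$, and $\nu(V-\tilde H_3)\le\varphi_1+\varphi_2+\varphi_3$.

If $\tilde\rho_3\ge2$, then $\frac12\le\nu(V/\tilde\rho_3-\tilde U_3)\le\xi$, which is excluded. So $\tilde\rho_3<2$, and $\|V-\tilde\rho_3\tilde U_3\|_\tau=O(\xi)$. Comparing squared norms, and arguing likewise for the other indices, gives

$$\tilde\rho_i^2=(4-3\rho_i^2)/9+O(\xi).$$

Therefore $|\tilde\rho_1^2-\tilde\rho_2^2|\le\frac13d(\rho_1,\rho_2)+O(\xi)$ and $\tilde\rho_1^2+\tilde\rho_2^2\ge\frac59-O(\xi)$. This proves (6).

The two distances in (6) have the same distribution, so $\|d(\rho_1,\rho_2)\|_{L^2}=O(\eta)$. By Fubini's theorem, some constant $\rho_0>0$ has $\|d(\rho,\rho_0)\|_{L^2}=O(\eta)$. Furthermore,

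$$\nu(H/\rho_0-\operatorname{sgn}H)\le2\varphi+4d(\rho,\rho_0).$$

This is trivial when $d\ge1/2$. Otherwise it follows from $\rho/\rho_0\le2$ and $|\rho/\rho_0-1|\le4d$.

So the bulk width at the constant level $\rho_0$ is $O(\eta)$. If $\eta\le1/2$, then $\mathbb E\omega\le1/2$, and the constant-level case gives $\eta^2=\Omega(1/\log_2(2P))$. If $\eta>1/2$, the claim is immediate. ∎

*Proof of Proposition 4.1.* Split the inputs into $D/k$ groups of size $k$. Give each group its own Hurwitz network and add the outputs. Let the width $m$ be the least multiple of $m_k$ with $m\ge k\sqrt D$. Then $P=2mD/k$ has the stated size.

The vector $r$ has distribution $N(0,\sigma^2I)$ for some $\sigma>0$. Denote its groups by $r_j$, and let $F=\bigoplus_jA(r_j)$. In each block, the columns of $Q$ and $FQ$ from Appendix A.1 span a subspace invariant under $H$ and $F$. On the orthogonal complement, $H=F$. Together these subspaces occupy a fraction at most $k/m$ of the dimensions.

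Take $\rho=\sigma\sqrt k$. Then

$$\varepsilon^2\le\mathbb E\big(\|r_1\|^2/\rho^2-1\big)^2+k/m=2/k+k/m=O(1/k).$$

For two independent draws, $\tau(\operatorname{sgn}F\operatorname{sgn}F')$ is the average of $D/k$ independent inner products of uniform unit vectors in $\mathbb R^k$. Its second moment is therefore $1/D$. Replacing $F,F'$ by $H,H'$ changes it by at most $4k/m\le4/\sqrt D$. Hence $\mathbb E\omega^2\le25/D$. ∎
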